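# The Minimax Mistake Bound of Deterministic Online Feature Selection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In **Online Feature Selection** (OFS), a learner classifies a stream of examples using linear classifiers with at most $B$ non-zero weights. For comparators in an $L_1$ ball of radius $R$, the mistake bound of Hoi, Wang, Zhao and Jin is quadratic in the norm of the comparator, and it has content only when $B$ is at least of order $R^4$. We determine the best possible bound for deterministic learners, up to a universal constant, for all $B$, all $R\ge1$ and every value $L$ of the comparator's cumulative hinge loss. Let $\varepsilon=1-R^2/(4B)$. In every dimension $d\ge 2B$, no finite bound exists when $\varepsilon\le0$, and otherwise the minimax number of mistakes is

$$\Theta\Big(R+\min\{B,\ln(1/\varepsilon)\}+L/\varepsilon\Big).$$

In particular, on separable data a budget of $\lceil R^2/4\rceil+1$ features is as good as an unlimited budget, up to a constant factor.

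**Keywords:** Feature Selection, Online Learning, Mistake Bounds, Minimax Analysis

## 1. INTRODUCTION

A classifier that uses few features is cheap to evaluate and easy to inspect. When examples arrive one at a time, these features have to be chosen while the classifier is being learned. Hoi, Wang, Zhao and Jin [10] formalized this task as online feature selection, in which every classifier presented by the learner has at most $B$ non-zero weights.

The main theorem of [10] concerns a deterministic truncated gradient method. It states a bound of $(\|u\|_2^2+2L)/\Omega$ mistakes against a comparator $u$ that lies in an $L_1$ ball and has cumulative loss $L$. If $R$ is the radius used in its proof, then for the hinge loss $\Omega\le1-cR^2/\sqrt{B+1}$ with a constant $c>0$. The theorem therefore needs a budget of order $R^4$. It does not tell us which budgets permit learning, or how many mistakes are unavoidable at a given budget.

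We answer both questions for deterministic learners. With $\varepsilon=1-R^2/(4B)$, learning is possible exactly when $\varepsilon>0$, and the optimal bound is then of order

$$R+\min\{B,\ln(1/\varepsilon)\}+L/\varepsilon .$$

The location of the threshold follows from a classical inequality on sparse approximation. The difficulty lies in the rate. Truncation can shrink the available margin from $1$ to about $\varepsilon$, which suggests that the complexity term must be multiplied by a power of $1/\varepsilon$. We show that the true cost is only an additive logarithm, and that this logarithm is necessary. As $R$ increases to $2\sqrt B$, the optimal bound on separable data rises from order $\sqrt B$ to order $B$. It stays at that order until it becomes infinite at $R=2\sqrt B$.

Section 2 discusses earlier work. Section 3 gives the setting, the algorithms and the upper bound. Section 4 proves the matching lower bound, and Section 5 concludes.

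## 2. RELATED WORK

Our results draw on online learning with sparse models and on convex optimization. We discuss these in turn.

The closest work is [10] and its journal version [18]. Later papers developed second-order updates [19], truncated adaptive subgradient methods with a regret analysis [21], and sketches that recover the heavy weights of a classifier [17]. Truncated gradient [13] encourages sparsity without enforcing a budget. To our knowledge, none of these works gives matching upper and lower mistake bounds under a hard budget.

OFS should be distinguished from online sparse linear regression [4, 6], where the learner observes only a few features of each example. Here, as in [10], the whole example is available for the update. The model is a margin version of learning with equivalence queries [1], with sparse halfspaces as hypotheses.

Bullins, Guzmán, Martínez-Rubio and Molina [3] recently obtained the rate $\widetilde O(1/T)$ for Euclidean-Lipschitz optimization over the $L_1$ ball; see also [14, 16]. That rate corresponds to $\widetilde O(R)$ mistakes on separable data with dense classifiers, so near-linear dependence on $R$ without a budget is due to these works. Applied to the margin left after truncation, it would give $\widetilde O(R/\varepsilon)$. At $B=R^2/4+1$ this is $\widetilde O(R^3)$, whereas our bound is $O(R)$.

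Several of our tools have precedents. Axiotis and Sviridenko [2] use adaptively weighted quadratic regularizers for offline hard thresholding, and sorted weights appear in the ordered weighted $L_1$ norm [20]. The set inequality in Lemma 1 resembles the invariants used for greedy strategies in cup games [12]. Predicting with the mean of a log-concave posterior is studied in [8], and comparison with a shifted distribution is a standard way to analyze Bayesian online algorithms [11].

## 3. ONLINE FEATURE SELECTION

### 3.1 Problem Setting

In trial $t$, a deterministic learner uses the earlier examples to choose $w_t\in\mathbb R^d$ with $\|w_t\|_0\le B$. It then receives $(x_t,y_t)$ with $\|x_t\|_2\le1$ and $y_t\in\{-1,+1\}$. Write $z_t=y_tx_t$. The trial is a mistake if $w_t^\top z_t\le0$. The comparators and their best hinge loss are

$$\Delta_R=\{u:\|u\|_1\le R\},\qquad L^*=\min_{u\in\Delta_R}\sum_t(1-u^\top z_t)_+ .$$

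We assume $R\ge1$, since otherwise no comparator can attain margin one. A sequence is *separable* if $L^*=0$. Let $M^*(d,B,R,L)$ be the least number of mistakes that a deterministic learner can guarantee on all finite sequences with $L^*\le L$.

Throughout Section 3 we assume $R<2\sqrt B$ and set

$$\varepsilon=1-\frac{R^2}{4B},\qquad K=R+\min\{B,\ln(1/\varepsilon)\},\qquad a=B^{-1/2}.$$

By appending zero features, we may assume $d\ge B$. All constants in $O(\cdot)$, $\Theta(\cdot)$, $\lesssim$ and $\gtrsim$ are universal.

We write $u_{(1)}\ge u_{(2)}\ge\cdots$ for the sorted absolute values of $u$, and $u^B$ for $u$ truncated to its $B$ entries of largest magnitude. For an index set $S$, the vector $u_S$ keeps only the entries in $S$, and $u(S)=\sum_{i\in S}u_i$. The closed Euclidean ball with center $c$ and radius $\rho$ is $\mathbb B(c,\rho)$.

To *query* a $B$-sparse vector $w$ is to present it until a mistake occurs. The vector $z$ of that trial is the *response*. A procedure *clears* $X\subseteq\Delta_R$ *at level* $L$ if, when it stops, every $u\in X$ has total hinge loss greater than $L$ on its responses. Let $N(X,L)$ be the least worst-case number of queries needed to do so.

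Repetition gives $N(X,kL)\le kN(X,L)$ for positive integers $k$. During a procedure, the points of $X$ whose loss is still at most $L$ are its *survivors*. If $X$ is compact and convex, so is the set of survivors.

### 3.2 Algorithms

Our goal is to clear $\Delta_R$ at level $\varepsilon K$ with $O(K)$ queries. Repeating such a procedure gives the mistake bound.

#### *3.2.1 Where Simple Truncation Loses*

Define the *slack* of $u\in\Delta_R$ by

$$\delta(u)=1-\|u-u^B\|_2^2 .$$

A classical estimate (see [7, Chapter 2]) is

$$\|u-u^B\|_2^2\le u_{(B)}\big(\|u\|_1-Bu_{(B)}\big)\le\frac{\|u\|_1^2}{4B}.$$

Hence $\varepsilon\le\delta(u)\le1$.

A simple learner keeps a dense vector $v\in\Delta_R$ and queries $v^B$. The response satisfies $v^\top z\le1-\varepsilon/2$. The usual analysis of projected gradient descent [9], with step $\varepsilon/2$, then gives at most $4\|u\|_2^2/\varepsilon^2+4L/\varepsilon$ mistakes against a comparator $u$ with loss $L$.

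This analysis assumes the smallest slack in every trial. However, vectors of small slack have a rigid form. Call $f$ *flat* if $\|f\|_1=2\sqrt B$, its non-zero entries have equal magnitude, and their number $m(f)$ lies in $[B,3B]$. The common magnitude then lies in $[2a/3,2a]$, and $\|f\|_2^2=4B/m(f)\le4$.

**PROPOSITION 1.** *There is a universal $\delta_0\in(0,1/32]$ such that, for every $u\in\Delta_R$ with $\delta(u)\le\delta_0$, some flat vector $f=f(u)$ satisfies*

$$\|u-f\|_1\le8\sqrt B\,\delta(u),\qquad |m(f)/B-2|\lesssim\sqrt{\delta(u)}.$$

PROOF. We may assume that $u$ is non-negative and sorted. Put $\delta=\delta(u)$, $\tau=\sqrt{1-\delta}$, $\lambda=u_{(B)}>0$ and $s=\sqrt B\lambda$. Define

$$p=\sum_{i\le B}(u_i-\lambda),\qquad q=\sum_{i>B}u_i(1-u_i/\lambda).$$

Then $\|u\|_1=B\lambda+\tau^2/\lambda+p+q$, which rearranges to

$$(2\sqrt B-\|u\|_1)+\sqrt B\,\frac{(s-\tau)^2}{s}+p+q=2\sqrt B(1-\tau)\le2\sqrt B\,\delta .$$

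All four terms on the left are non-negative. In particular $(s-\tau)^2\le2\delta s$. This forces $s\le2$, and then $|s-1|\le3\sqrt\delta$.

Let $A=\{i:u_i\ge\lambda/2\}$ and $m=|A|$. We have $\|u-\lambda\mathbf 1_A\|_1\le p+2q\le4\sqrt B\delta$, and

$$|m\lambda-2\sqrt B|\le(2\sqrt B-\|u\|_1)+p+2q\le4\sqrt B\,\delta .$$

So $f=(2\sqrt B/m)\mathbf 1_A$ satisfies the first claim. The last display also reads $|ms/B-2|\le4\delta$, which gives the second claim. For small $\delta_0$ it follows that $B\le m\le3B$. □

#### *3.2.2 A Sorted Regularization Approach*

Let $\omega_i=25-\min\{4i-2,24B\}/B$. These weights are non-increasing and at least $1$. Let $P$ be the convex hull of all permutations of $(\omega_1,\dots,\omega_d)$, and define

$$\psi(u)=\sum_i\omega_iu_{(i)}^2=\max_{\phi\in P}\sum_i\phi_iu_i^2,\qquad \chi(u)=25\|u\|_2^2-\psi(u).$$

Algorithm 1 minimizes an objective regularized by $\psi$ and selects features by the dual weights $\phi$. Its saddle point exists by the minimax theorem.

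> **Algorithm 1** $\mathrm{Leader}(X,H)$
>
> **Input:** a non-empty compact convex set $X\subseteq\Delta_R$ and a convex function $H:\mathbb R^d\to\mathbb R$
>
> 1. Find a saddle point $(v,\phi)$ of $\min_{u\in X}\max_{\phi\in P}\big[\sum_i\phi_iu_i^2+H(u)\big]$.
> 2. Let $S$ index $B$ largest entries of $\phi$.
> 3. Query $v_S$.

**LEMMA 1.** *Let $G=\min_X(\psi+H)=\psi(v)+H(v)$, and let $z$ be the response in Algorithm 1. For all $u\in X$,*

$$\psi(u)+H(u)\ge G+\|u-v\|_2^2,\tag{1}$$

$$\psi(u)+H(u)+2(1-u^\top z)_+\ge G+\delta(u)/2.\tag{2}$$

PROOF. Put $W(m)=\sum_{i\le m}\omega_i$ and $g(m)=\frac12(m-B)_++\frac{m^2}{8B}$. We first show that every index set $A$ of size $m$ satisfies

$$\phi(A)+|A\setminus S|\le W(m)+g(m).\tag{3}$$

Let $j=|A\setminus S|$ and $k=|S\setminus A|$, so that $m=B+j-k$. Every index set $I$ has $\phi(I)\le W(|I|)$. This settles the case $j=0$. It also settles the case $m\ge5B$, where $g(m)\ge m$.

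In the remaining case, the choice of $S$ gives $k\,\phi(A\setminus S)\le j\,\phi(S\setminus A)$. Since $W(n)=25n-2n^2/B$ for $n\le6B$,

$$\phi(A)\le\frac{k\,\phi(A\cap S)+j\,\phi(A\cup S)}{j+k}\le\frac{kW(m-j)+jW(m+k)}{j+k}=W(m)-\frac{2jk}{B}.$$

It remains to check that $j(1-2k/B)\le g(m)$. If $k\ge B/2$, the left side is non-positive. If $j\ge B/2$, it is at most $j-k=m-B\le g(m)$. Otherwise $\mu=m/B$ lies in $(1/2,3/2)$, and the AM–GM inequality bounds the left side by $B(2\mu-1)^2/8$. This is at most $g(m)$, because

$$(2\mu-1)^2-\mu^2=(\mu-1)(3\mu-1)\le4(\mu-1)_+ .$$

This proves (3).

Apply (3) to $A_s=\{i:u_i^2>s\}$ and integrate over $s>0$. We have $\int(|A_s|-B)_+\,ds=1-\delta(u)$ and

$$\int|A_s|^2\,ds=\sum_{i,i'}\min\{u_i^2,u_{i'}^2\}\le\|u\|_1^2\le4B.$$

Therefore

$$\sum_i\phi_iu_i^2+\|u_{S^c}\|_2^2\le\psi(u)+1-\delta(u)/2.\tag{4}$$

The point $v$ minimizes $\sum_i\phi_iu_i^2+H(u)$ over $X$, with value $G$. Since all $\phi_i\ge1$,

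$$\sum_i\phi_iu_i^2+H(u)\ge G+\|u-v\|_2^2,\tag{5}$$

which implies (1). Finally, $v_S^\top z\le0$ and $\|z\|_2\le1$ give

$$2(1-u^\top z)\ge2-2(u-v_S)^\top z\ge1-\|u-v_S\|_2^2\ge1-\|u-v\|_2^2-\|u_{S^c}\|_2^2 .$$

Adding this to (5) and using (4) proves (2). □

By (2), progress can be slow only at vectors of small slack. We next show that the regularizer takes a narrow range of values at such vectors, so slow progress cannot last long.

The coefficient of $u_{(i)}^2$ in $\chi$ lies in $[0,4i/B]$, and $u_{(i)}\le2\sqrt B/i$ on $\Delta_{2\sqrt B}$. Sorting does not increase $L_1$ distances. Hence on $\Delta_{2\sqrt B}$ we have $|\chi(u)-\chi(u')|\le16a\|u-u'\|_1$, and in particular $0\le\chi\le32$. Every flat vector has $\chi(f)=8$, because $\sum_{i\le m}(4i-2)=2m^2$. With Proposition 1, this yields

$$|\chi(u)-8|\lesssim\delta(u)\qquad(u\in\Delta_R).\tag{6}$$

Expanding $\|u\|_2^2$ around a flat vector $f$ also gives, for $u\in\Delta_R$,

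$$\psi(f)=\frac{100B}{m(f)}-8,\qquad|\psi(u)-\psi(f)|\lesssim a\|u-f\|_1+\|u-f\|_1^2.\tag{7}$$

The procedure $\mathrm{Sweep}(X,c,L)$ clears a compact convex set $X$ at level $L$ as follows. Put $F_c(u)=25\|u-c\|_2^2-\chi(u)$, and note that $F_c-\psi$ is affine. After $t$ queries, let $\Lambda_t$ be the total hinge loss function and $X_t$ the set of survivors. While $X_t\ne\emptyset$, call $\mathrm{Leader}(X_t,F_c-\psi+2\Lambda_t)$.

Let $v_t$ and $G_t$ be the minimizer and the minimum in this call. Then $F_c(v_t)\le G_t\le F_c(v_t)+2L$, and (2) gives $G_t\ge G_{t-1}+\delta(v_t)/2$. Consequently, if $\delta\ge\alpha$ on a set $Y\subseteq X$ and $F_c$ varies by at most $D$ on $Y$, then

$$|\{t:v_t\in Y\}|\le1+2(D+2L)/\alpha.\tag{8}$$

**LEMMA 2.** *Let $0<\eta\le1$. If $X\subseteq\Delta_R\cap\mathbb B(c,\eta^{1/4})$ is compact and convex and $\delta\ge\eta$ on $X$, then $N(X,\sqrt\eta)\lesssim\eta^{-1/2}$.*

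PROOF. Run $\mathrm{Sweep}(X,c,\sqrt\eta)$. Split $X$ into the classes $\{\alpha\le\delta<2\alpha\}$, where $\alpha=2^j\eta\le1$ and $j\ge0$. By (6), $F_c$ varies by $O(\sqrt\eta+\alpha)$ on such a class. By (8), the class accounts for $O(1+\sqrt\eta/\alpha)$ queries. The sum is $O(\ln(e/\eta)+\eta^{-1/2})=O(\eta^{-1/2})$. □

#### *3.2.3 Passing the Flat Vectors*

We now treat the vectors of smallest slack. Call $u\in\Delta_R$ *critical* if $\delta(u)\le\delta_0/B$. For a flat vector $f$, define its *cell* $X_f$ and its scale $\eta_f$ by

$$X_f=\{u\in\Delta_R:\|u-f\|_1\le a/4\},\qquad\eta_f=\varepsilon+(m(f)/B-2)^2 .$$

Distinct flat vectors differ by at least $2a/3$ in some coordinate, so their cells are at Euclidean distance at least $a/6$. By Proposition 1, a critical point $u$ lies in exactly one cell, namely $X_{f(u)}$, and

$$\eta_{f(u)}\lesssim\delta(u)\le\delta_0/B.\tag{9}$$

**LEMMA 3.** *If $X_f$ contains a critical point, then for every $L\ge0$,*

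$$N(X_f,L)\lesssim1+\min\Big\{B,\ \Big(\ln\frac1{B\eta_f}\Big)_+\Big\}+\frac L{\eta_f}.$$

PROOF. Let $X\subseteq X_f$ be compact and convex, with $\delta\ge\eta$ on $X$ for some $0<\eta\le\delta_0/B$. Run $\mathrm{Sweep}(X,0,L)$, for which $F_0=\psi$. By (7), $\psi$ varies by $O(1/B)$ on $X_f$, so by (8) the non-critical points account for $O(1+BL)$ queries. On the critical points with $\alpha\le\delta<2\alpha$, Proposition 1 and (7) show that $\psi$ varies by $O(\alpha)$. These points account for $O(1+L/\alpha)$ queries. Summing over $\alpha=2^j\eta\le\delta_0/B$ gives

$$N(X,L)\lesssim\ln\frac e{B\eta}+\frac L\eta.\tag{10}$$

By (9), we may take $X=X_f$ and let $\eta$ be a small constant multiple of $\eta_f$. This proves the bound with the logarithm.

It remains to prove the bound with $B$. Put $\gamma=a/(40B^3)$ and $\eta_*=\delta_0\gamma^2/B$. If $\eta_f\ge\eta_*$, the logarithm is already $O(B)$. Otherwise $\eta_f<B^{-2}$, so $m(f)=2B$ and $\eta_f=\varepsilon<\eta_*$. By repetition, it then suffices to show $N(X_f,B\varepsilon/2)\lesssim B$.

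After changing the signs of features, $f=a\mathbf 1_A$ with $|A|=2B$. Fix $S_0\subset A$ of size $B$, and fix a spanning tree of the complete bipartite graph between $S_0$ and $A\setminus S_0$. Form a list of $4B$ sets consisting of

- the set $S_0$;
- for each tree edge, the set obtained from $S_0$ by exchanging the two endpoints;
- the complements in $A$ of these $2B$ sets.

Query $f_S$ for each $S$ in the list, and write the response as $z_S=f_{A\setminus S}+e_S$. Since $\|f_{A\setminus S}\|_2=1$,

$$f^\top z_S\le f_{A\setminus S}^\top z_S\le1-\|e_S\|_2^2/2.\tag{11}$$

Suppose first that some $\|e_S\|_2\ge\gamma$. Any $u\in X_f$ with $\delta(u)\le\eta_*$ is critical and has $\|u-f\|_2\le8\sqrt B\eta_*\le\gamma^2/4$. By (11), its loss is at least $\gamma^2/4>B\varepsilon/2$. All survivors therefore have $\delta>\eta_*$, and (10) clears them with $O(B)$ more queries.

Suppose instead that all $\|e_S\|_2<\gamma$. Take $u=f+h\in\Delta_R$, and let $V=\sum_S|h(S)|$, summed over the list. Since $R\le2\sqrt B-\varepsilon\sqrt B$,

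$$\varepsilon\sqrt B+\|h_{A^c}\|_1\le-h(A)\le V.$$

Along each tree edge, $h$ changes by at most $V$. It follows that $|h_i|\le2BV$ on $A$, and so $\|h\|_1\le5B^2V$. By (11), $1-u^\top z_S\ge-h^\top z_S$, whence

$$(1-u^\top z_S)_+\ge a\,\big(-h(A\setminus S)\big)_+-\gamma\|h\|_1 .$$

Summing over the $2B$ complementary pairs, the loss of $u$ is at least

$$\frac a2\big(V-2B\,h(A)\big)-20B^3\gamma V=-aB\,h(A)\ge B\varepsilon .$$

So $X_f$ has already been cleared. □

The learner may have to pass through many cells. The next lemma shows that their costs add up to only $O(K)$.

**LEMMA 4.** *If $\varepsilon\le\delta_0a$, then $N(\Delta_R\cap\mathbb B(0,3),\,\varepsilon K)\lesssim K$.*

PROOF. Here $\sqrt B\le R\le K$. Put $X=\Delta_R\cap\mathbb B(0,3)$, $L=\varepsilon K$ and $J=1+B\sqrt\varepsilon$.

Before iteration $t$, let $X_t$ be the set of points of $X$ with loss at most $L$ on all responses so far. Stop if it is empty. Otherwise perform two steps.

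1. Call $\mathrm{Leader}(X_t,H_t)$, with minimizer $v_t$ and minimum $G_t$.
2. If $v_t$ is critical, clear its cell at level $L/J$ by Lemma 3.

The function $H_t$ is $2$ times the loss on the earlier responses of step 1, plus $J/(BL)$ times the loss on the earlier responses of step 2. By this definition and (2),

$$0\le G_t-\psi(v_t)\le2L+J/B,\qquad G_{t+1}\ge G_t+\delta(v_{t+1})/2.\tag{12}$$

We claim that

$$G_{t+1}-G_t\gtrsim1/B\quad\text{whenever }v_t\text{ is critical.}\tag{13}$$

If $v_{t+1}$ is not critical, this follows from (12). If $v_{t+1}$ is in the same cell as $v_t$, then step 2 added more than $1/B$ to its objective value. If it is in another cell, then (1) gives an increase of at least $a^2/36$.

*Non-critical iterations.* Each costs one query. Put $\beta=\max\{\varepsilon,\delta_0/B\}$, and group these iterations by $\alpha\le\delta(v_t)<2\alpha$, where $\alpha=2^j\beta\le1$. The function $\psi$ is $O(1)$ on $X$. Together with Proposition 1 and (7), this shows that $\psi(v_t)$ varies by $O(\min\{1,\sqrt\alpha+B\alpha^2\})$ within a group. By (12), the size of the group is

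$$O\Big(\alpha^{-1/2}+\min\{1/\alpha,B\alpha\}+\frac{L+J/B}{\alpha}\Big).$$

The first two terms sum to $O(\sqrt B)$. The last sums to $O(K)$, because $L/\beta\le K$ and $J/(B\beta)\le1/(B\beta)+\beta^{-1/2}\lesssim\sqrt B$.

*Critical iterations.* These occur only if $\varepsilon\le1/B$, and then $L\le2\varepsilon\sqrt B+\varepsilon\ln(1/\varepsilon)\lesssim\sqrt\varepsilon$. Let $\eta\ge\varepsilon$. By (7) and (12), a critical iteration with $\eta_{f(v_t)}\le\eta$ has $|G_t-42|\lesssim\sqrt\eta+1/B$. By (13), there are $O(1+B\sqrt\eta)$ such iterations.

In particular, $O(J)$ critical iterations have $m(f(v_t))=2B$. By Lemma 3, their total cost is at most a constant times

$$J\Big(1+\min\Big\{B,\ln\frac1{B\varepsilon}\Big\}\Big)+\frac L\varepsilon\ \lesssim\ K+\sqrt B\cdot\sqrt{B\varepsilon}\,\ln\frac e{B\varepsilon}\ \lesssim\ K.$$

The other critical iterations have $\max\{\varepsilon,B^{-2}\}\le\eta_{f(v_t)}\lesssim1/B$. Group them by $\eta\le\eta_{f(v_t)}<2\eta$, where $\eta=2^j\max\{\varepsilon,B^{-2}\}$. A group has $O(B\sqrt\eta)$ members, so by Lemma 3 it costs

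$$O\Big(\sqrt B\cdot\sqrt{B\eta}\,\Big(1+\Big(\ln\frac1{B\eta}\Big)_+\Big)+\frac{BL}{J\sqrt\eta}\Big).$$

Since $B\eta\lesssim1$, the first terms sum to $O(\sqrt B)$. The second terms sum to $O(BL/(J\sqrt\varepsilon))=O(L/\varepsilon)=O(K)$. □

#### *3.2.4 From Small Balls to the Whole Class*

A comparator may have a few large weights, and hence a large Euclidean norm. Algorithm 2 handles these weights at a cost linear in their $L_1$ norm. It uses a log-concave posterior to decide which small ball to clear next.

> **Algorithm 2** $\mathrm{Aggregate}(X,\rho,L',n)$
>
> **Input:** a non-empty compact convex set $X\subseteq\Delta_R$, numbers $\rho,L'>0$ and an integer $n$
>
> **Initialization:** $\pi_1$ is the density of $\frac\rho{16}(\zeta+\zeta')$. All coordinates are independent, with $\zeta_i$ standard Gaussian and $\zeta_i'$ of density $\frac12e^{-|x|}$.
>
> **for** $j=1,\dots,n$:
> 1. Let $c_j$ be the mean of $\pi_j$.
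> 2. Clear $X\cap\mathbb B(c_j,\rho)$ at level $L'$. Let $\Lambda_j$ be the loss function of these responses.
> 3. Let $g_j$ be a subgradient at $c_j$ of $h_j(\xi)=\min_{u\in X}\big[\Lambda_j(u)/L'+\|\xi-u\|_2/\rho\big]$.
> 4. Set $r_j(\xi)=(1+g_j^\top(\xi-c_j))_+$ and $\pi_{j+1}\propto\pi_je^{-r_j}$.

We use two standard facts about log-concave densities [15]. They are closed under convolution. Also, every closed halfspace containing the mean has probability at least $1/e$ (Grünbaum's inequality).

**LEMMA 5.** *For every $u\in X$ and every decomposition $u=b+s$,*

$$\frac1{L'}\sum_{j=1}^n\Lambda_j(u)\ge\frac n8-\frac{128\|b\|_2^2}{\rho^2}-\frac{16\|s\|_1}\rho .$$

PROOF. The function $h_j$ is non-negative, convex and $(1/\rho)$-Lipschitz, and step 2 ensures $h_j(c_j)\ge1$. Hence $\|g_j\|_2\le1/\rho$ and $r_j(u)\le h_j(u)\le\Lambda_j(u)/L'$.

Each $\pi_j$ is log-concave, so $r_j\ge1$ with probability at least $1/e$ under $\pi_j$. Thus

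$$\mathbb E_{\pi_j}e^{-r_j}\le1-e^{-1}(1-e^{-1})\le e^{-1/4}.$$

Multiplying over $j$ gives $\mathbb E_{\pi_1}\exp(-\sum_jr_j)\le e^{-n/4}$.

Let $Q$ be $\pi_1$ translated by $u$. We can obtain it by shifting the Gaussian summand by $b$ and the Laplace summand by $s$. The data processing inequality then gives

$$\mathrm{KL}(Q\|\pi_1)\le128\|b\|_2^2/\rho^2+16\|s\|_1/\rho .$$

The distribution $Q$ has mean $u$ and covariance $3(\rho/16)^2I$. Therefore $\mathbb E_Qr_j\le r_j(u)+\sqrt3/16\le\Lambda_j(u)/L'+1/8$. By Jensen's inequality,

$$\frac n4\le-\ln\mathbb E_{\pi_1}e^{-\sum_jr_j}\le\mathrm{KL}(Q\|\pi_1)+\sum_j\mathbb E_Qr_j ,$$

and the claim follows. □

Algorithm 3 combines these procedures. It eliminates comparators in increasing order of slack. Here $C$ is a sufficiently large universal constant.

> **Algorithm 3** Minimax OFS
>
> **Input:** the budget $B$ and the radius $R$
>
> **Initialization:** $L=\varepsilon K$ and $\eta_0=\max\{\varepsilon,\delta_0a\}$
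>
> **repeat** the following epoch, counting losses afresh each time:
> 1. If $\varepsilon\le\delta_0a$, clear $\Delta_R\cap\mathbb B(0,3)$ at level $L$ by Lemma 4.
> 2. For $\eta=\eta_0,2\eta_0,4\eta_0,\dots$:
>    - Let $X$ be the set of $u\in\Delta_R$ with loss at most $L$ on this epoch's responses. If $X=\emptyset$, end the epoch.
>    - Run $\mathrm{Aggregate}(X,\eta^{1/4},\sqrt\eta,n)$ with $n=\lceil C((1+L)\eta^{-1/2}+R\eta^{3/4})\rceil$, clearing each ball by Lemma 2.

We can now state the mistake bound.

**THEOREM 1.** *Let $1\le R<2\sqrt B$ and $\varepsilon=1-R^2/(4B)$. In every dimension, and on every sequence with $\|x_t\|_2\le1$, Algorithm 3 uses at most $B$ features per trial. Without knowing $L^*$ or the length of the sequence, it makes*

$$M\lesssim R+\min\{B,\ln(1/\varepsilon)\}+L^*/\varepsilon$$

*mistakes.*

PROOF. We show by induction that $\delta\ge\eta$ on $X$ at the start of the stage with parameter $\eta$. This justifies the use of Lemma 2. It also shows that the epoch ends at the latest when $\eta>1$.

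If $\eta_0=\varepsilon$, the claim holds initially on all of $\Delta_R$. Otherwise step 1 was performed. By Proposition 1, any $u$ with $\delta(u)\le\delta_0a$ has $\|u\|_2\le2+8\delta_0\le3$, so step 1 eliminated it.

For the induction step, take $u\in X$ with $\delta(u)<2\eta$. Then $u=b+s$ with $\|b\|_2\le2$ and $\|s\|_1\lesssim\eta R$. Indeed, if $\delta(u)\le\delta_0$, then $\varepsilon\le\delta_0$ and $\sqrt B\le R$, and we take $b=f(u)$. If $\delta(u)>\delta_0$, then $\eta>\delta_0/2$, and we take $b=0$. By Lemma 5, the loss of $u$ in this stage is at least

$$\sqrt\eta\,\big(n/8-O(\eta^{-1/2}+R\eta^{3/4})\big).$$

This exceeds $L$ when $C$ is large enough, which completes the induction.

By Lemma 2, the stage costs $O(n\eta^{-1/2})=O((1+L)/\eta+R\eta^{1/4})$ queries. Summing over stages gives $O((1+L)/\eta_0+R)$. We have $L/\eta_0\le K$. We also have $1/\eta_0\lesssim R$, because either $\varepsilon\ge3/4$ or $R\ge\sqrt B$. Together with Lemma 4, an epoch therefore contains $O(K)$ mistakes.

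Each completed epoch adds more than $\varepsilon K$ to the loss of every comparator. So at most $L^*/(\varepsilon K)$ epochs are completed, and $M\lesssim K(1+L^*/(\varepsilon K))=K+L^*/\varepsilon$. □

The theorem extends to other losses. A non-negative convex loss $\ell$ with $\ell(0)=1$ and a subgradient $-\beta<0$ at zero satisfies $\ell(x)\ge(1-\beta x)_+$. Theorem 1 thus applies to $\ell$ with $\beta R$ in place of $R$.

When the budget is ample, the same tools give a bound that adapts to the comparator. Its complexity term is at most both $\|u\|_1$ and the term $\|u\|_2^2$ of [10].

**COROLLARY 1.** *If $B\ge R^2$, a deterministic learner with budget $B$ guarantees, for all $u\in\Delta_R$ simultaneously,*

$$M\lesssim\sum_i\min\{u_i^2,|u_i|\}+\sum_t(1-u^\top z_t)_+ .$$

PROOF. Run Algorithm 2 indefinitely with $X=\Delta_R$, $\rho=1/8$ and $L'=1/5$. In step 2, query $v^B$ for any $v\in X\cap\mathbb B(c_j,\rho)$, or query $0$ if this set is empty. Every $u$ in the set has $\|u-v^B\|_2\le1/4+1/2$, so its loss on the response is at least $1/4$. Each iteration thus costs one mistake. Apply Lemma 5 with $n=M$, letting $s$ consist of the entries of $u$ of magnitude above $1$. □

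## 4. LOWER BOUNDS

We now show that every term in Theorem 1 is necessary. We specify only the vectors $z_t$. The adversary can present $z_t$ as $(z_t,+1)$ or as $(-z_t,-1)$, so the results also hold under either fixed convention for $\mathrm{sgn}(0)$.

### 4.1 The Logarithmic Term

The adversary perturbs a flat vector in a direction that no short list of feature sets can approximate.

**PROPOSITION 2.** *Let $d\ge2B$, and let $N$ be an integer with $1\le N\le B-1$. If $0<\varepsilon\le16^{-N-7}$, then $M^*(d,B,R,0)\ge N$.*

PROOF. We use only the first $n=2B$ coordinates. Put $\gamma=4^{-N-5}$. We first find $g\in[0,1]^n$ at $L_1$ distance more than $\gamma n$ from every subspace spanned by $\mathbf 1$ and $N$ vectors of $\{0,1\}^n$.

There are at most $2^{nN}$ such subspaces, each of dimension at most $n/2$. In each one, the $L_1$ ball of radius $2n$ has a $\gamma n$-net of size at most $(5/\gamma)^{n/2}$. Any point of the cube within $\gamma n$ of the subspace is within $2\gamma n$ of this net. An $L_1$ ball of radius $2\gamma n$ in $\mathbb R^n$ has volume $(4\gamma n)^n/n!\le(4e\gamma)^n$. The excluded volume is therefore at most $(2^N\cdot4e\sqrt{5\gamma})^n<1$, and $g$ exists.

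Set $b_i=1/(1+\sqrt\varepsilon\,g_i)$. In trial $t\le N$, choose a set $I_t\subset\{1,\dots,n\}$ of size $B$ that avoids the support of $w_t$, and present

$$z_t=b_{I_t}/\|b_{I_t}\|_2 .$$

Every trial is a mistake. Since $|b_i-1|\le\sqrt\varepsilon$, the sine of the angle between $z_t$ and $\mathbf 1_{I_t}$ is at most $\sqrt\varepsilon$. Hence $\mathbf 1^\top z_t\ge\sqrt B(1-\varepsilon)$.

Suppose that no $u\in\Delta_R$ has zero loss. By the minimax theorem, some convex combination $\bar z$ of the $z_t$ has $R\|\bar z\|_\infty<1$. The vector $r=2\sqrt B\,\bar z$ then satisfies

$$r_i<(1-\varepsilon)^{-1/2}\le1+\varepsilon,\qquad\sum_ir_i\ge n(1-\varepsilon).$$

It follows that $\|r-\mathbf 1\|_1\le3n\varepsilon$.

Define $q_i=r_i/b_i$. Then $q$ lies in the span of $\mathbf 1_{I_1},\dots,\mathbf 1_{I_N}$, and $\|q-\mathbf 1-\sqrt\varepsilon\,g\|_1\le6n\varepsilon$. So $g$ is within $6n\sqrt\varepsilon<\gamma n$ of the span of $\mathbf 1,\mathbf 1_{I_1},\dots,\mathbf 1_{I_N}$, a contradiction. □

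### 4.2 The Minimax Bound

**THEOREM 2.** *Let $B\ge1$, $d\ge2B$, $R\ge1$, $L\ge0$ and $\varepsilon=1-R^2/(4B)$. If $\varepsilon\le0$, then $M^*(d,B,R,L)=\infty$. Otherwise*

$$M^*(d,B,R,L)=\Theta\Big(R+\min\{B,\ln(1/\varepsilon)\}+L/\varepsilon\Big).$$

PROOF. Let the adversary present $z_t=B^{-1/2}\mathbf 1_{I_t}$, where $I_t\subset\{1,\dots,2B\}$ has size $B$ and avoids the support of $w_t$. Every trial is a mistake. The comparator with weight $R/(2B)$ on each of the first $2B$ features has margin $\sqrt{1-\varepsilon}$ in every trial. If $\varepsilon\le0$, its loss is zero forever, so $M^*=\infty$. If $\varepsilon>0$, its loss is at most $\varepsilon$ per trial, so $M^*\ge\lfloor L/\varepsilon\rfloor$.

Now assume $\varepsilon>0$, so that $R<2B\le d$. For $t\le\lfloor R\rfloor$, let $z_t$ be the $t$-th coordinate vector, signed so that $w_t^\top z_t\le0$. The comparator $\sum_tz_t\in\Delta_R$ has zero loss. Thus $M^*\ge\lfloor R\rfloor\ge1$, and this holds even without a feature budget.

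Finally, Proposition 2 gives $M^*\ge\min\{B-1,\lfloor\log_{16}(1/\varepsilon)\rfloor-7\}$. Since $M^*\ge1$, this implies $M^*\gtrsim\min\{B,\ln(1/\varepsilon)\}$. The three lower bounds together match Theorem 1. □

If $B\ge R^2/4+1$, then $\ln(1/\varepsilon)\le\ln(1+R^2/4)\lesssim R$, and the minimax bound simplifies to $\Theta(R+L/\varepsilon)$. For $L=0$ this is within a constant factor of the lower bound for learners with no budget.

## 5. CONCLUSIONS

We determined the minimax mistake bound of deterministic online feature selection against an $L_1$ ball, up to a universal constant, for all budgets, radii $R\ge1$ and loss levels. Learning is possible exactly when $B>R^2/4$. Above this threshold, the budget multiplies the comparator's loss by $1/\varepsilon$, but it adds only $\min\{B,\ln(1/\varepsilon)\}$ to the complexity term.

The result concerns the number of mistakes. Unlike the algorithm of [10], our learner stores past examples and computes means of log-concave densities, and we make no claim about its running time or memory. Whether the same bound can be attained with $O(B)$ stored weights remains open.
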